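# Near-Optimal Query Complexity of Large-scale Convex Finite-Sum Minimization from Function Values and Partial Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly stochastic methods read one sample and a few partial derivatives at a time. We determine, up to a logarithmic factor, how many such numbers are needed to minimize a sum of $n$ arbitrary convex Lipschitz functions of $d$ variables to high accuracy, for every sparsity pattern. Let the $i$-th function depend on the coordinate set $S_i$, and put $\mathcal M=\sum_i|S_i|+\sum_{j}\max_{i:\,j\in S_i}|S_i|$. We give a polynomial-time algorithm that uses $O(\mathcal M\log(nd/\epsilon))$ function values. For dense data this is $\tilde O(d(n+d))$, compared with $\tilde O(nd^2)$ for cutting planes and $\tilde O(d(n+\sqrt{n\kappa}))$ for accelerated doubly stochastic methods. Thus when $n\ge d$, every such problem, however ill-conditioned or non-smooth, costs only logarithmically many full gradients. We also prove that every randomized algorithm needs $\Omega\big(\mathcal M\log(1/\epsilon)/\log(nd\log(1/\epsilon))\big)$ values or partial derivatives, even if the answers are exact real numbers.

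## 1 Introduction

We study the composite finite-sum problem

$$\min_{x\in\mathbb R^d}\;F^P(x)=\frac1n\sum_{i=1}^n f_i(x)+P(x),\tag{1}$$

in which the convex losses $f_i$ are unknown and the convex regularizer $P$ is known. When both $n$ and $d$ are large, a natural measure of work is the number of scalars that an algorithm reads from the losses. A function value or a partial derivative counts as one, and a full gradient of a dense problem counts as $nd$.

Two families of methods give high accuracy. The first relies on smoothness and strong convexity. Katyusha [2] and the accelerated doubly stochastic method ADSG of Shen, Qian, Mu and Zhang [1] read $\tilde O(d(n+\sqrt{n\kappa}))$ scalars, where $\kappa$ is the condition number. For non-smooth losses their cost is polynomial in $1/\epsilon$. The second family consists of cutting-plane methods. They need no smoothness, but they compute $\tilde O(d)$ full gradients, or $\tilde O(nd^2)$ scalars [5, 6]. If $f_i$ depends on only $d_i$ variables, this can be reduced to $\tilde O(\sum_i d_i^2)$ [7, 8].

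**Table 1.** Scalars read, up to logarithmic factors. In the last column each loss depends on $s$ coordinates.

| Method | Requires | Dense | $s$-sparse |
|---|---|---|---|
| Accelerated proximal gradient | smooth, strongly convex | $dn\sqrt\kappa$ | $sn\sqrt\kappa$ |
| Katyusha [2], ADSG [1] | smooth, strongly convex | $d(n+\sqrt{n\kappa})$ | $s(n+\sqrt{n\kappa})$ |
| Cutting planes [5, 6] | Lipschitz | $nd^2$ | $nsd$ |
| Decomposable cutting planes [7, 8] | Lipschitz | $nd^2$ | $ns^2$ |
| **This paper, upper bound** | Lipschitz | $d(n+d)$ | $s(n+d)$ |
| **This paper, lower bound** | Lipschitz | $d(n+d)$ | $s(n+d)$ |

Each earlier bound multiplies the cost of reading the data once by a factor that grows with the condition number or with a dimension. We show that no such factor is needed when $n\ge d$, and we identify the right complexity in general. Our contributions are the following.

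1. We propose the *Two-sided Inscribed Ellipsoid* method (TIE). It solves (1) with $O(\mathcal M\log(nd/\epsilon))$ function values and no derivatives of the losses.
2. For every sparsity pattern, we prove a lower bound that matches within a factor $O(\log(nd\log(1/\epsilon)))$. It holds for all randomized algorithms, and so covers doubly stochastic methods with any block size.
3. The same method needs only $\tilde O(n+d)$ component subgradients when it may also read $\tilde O(\sum_i d_i)$ values. It also yields a broadcast protocol with $\tilde O(\mathcal M)$ bits.

These are statements about oracle access. The arithmetic cost of TIE is polynomial, but we do not claim that it runs faster than ADSG in practice.

## 2 Preliminary

### 2.1 Notation & Assumptions

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the unit ball, and logarithms are natural. Write $f_i(x)=\phi_i(A_ix)$, where the known matrix $A_i$ has $d_i\ge1$ orthonormal rows. This covers dense losses ($A_i=I$), linear predictors with several outputs, and partially separable functions [12]. In the last case $A_i$ selects a coordinate set $S_i$, and we call $(S_1,\dots,S_n)$ a *sparsity pattern*. We assume that the rows of all the $A_i$ together span $\mathbb R^d$.

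Number the losses so that $d_1\ge\dots\ge d_n$, and let $r_i$ be the increase in rank when the rows of $A_i$ are appended to those of $A_1,\dots,A_{i-1}$. Define

$$\mathrm{nnz}=\sum_{i=1}^n d_i,\qquad \mathcal M=\sum_{i=1}^n d_i(1+r_i).$$

For a sparsity pattern this agrees with the formula in the abstract. If every $d_i$ equals $s$, then $\mathcal M=s(n+d)$. In all cases $\mathcal M\le2\sum_i d_i^2$.

**Assumption 1.** The functions $\phi_i$ and $P$ are convex and $G$-Lipschitz, and $F^P$ has a minimizer $x_*$ with $\|x_*\|\le D$.

For $0<\epsilon\le1/2$, a point $x$ is *$\epsilon$-accurate* if $F^P(x)-F^P(x_*)\le\epsilon GD$.

**Definition 1.** A *scalar query* specifies an index $i$ and a point $x$. It returns either $f_i(x)$ or $\langle\nabla f_i(x),v\rangle$ for a chosen vector $v$. Here $\nabla f_i$ is a subgradient selection fixed with the instance. Access to $P$ is free.

A block of partial derivatives counts as one scalar query per coordinate.

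### 2.2 Doubly Stochastic and Derivative-Free Methods

Doubly stochastic methods combine variance reduction with block coordinate updates [4], and ADSG accelerates them. Woodworth and Srebro [3] showed that $\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$ component gradients are necessary in sufficiently high dimension. That result does not determine the scalar cost in a given dimension.

For a single function, $\tilde O(d^2)$ values suffice [5, 6]. Kerger [9] recently proved a nearly quadratic lower bound for deterministic algorithms, using maxima of linear functions. Dorn et al. [10] obtained lower bounds $\Omega(d\min\{d,\sqrt\kappa\})$ and, with a multiscale family, $\Omega(d\log(1/\epsilon))$. Our hard instance also uses maxima of linear functions and nested scales. For $n=1$ it shows that $d^2$ and $\log(1/\epsilon)$ multiply, up to the logarithmic loss stated above.

### 2.3 Cutting Planes for Decomposable Functions

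The closest algorithm is that of Dong, Jiang, Lee, Padmanabhan and Ye [7]. It keeps an inner and an outer approximation of every component and improves one of them with each oracle call, for a total of $\tilde O(\mathrm{nnz})$ subgradient calls. Ghadiri et al. [8] weighted its potential to account for unequal costs.

We use both ideas. The improvement comes from treating the two approximations differently. An inner update needs only a value. An outer update needs a subgradient, but outer updates of different components can be charged to a shared space of much smaller dimension. Our centers are a weighted version of the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [11]. Taking finite differences at a randomly perturbed point is an idea of Lee, Sidford and Vempala [6].

## 3 Methodology

Rescale so that $G=D=1$. Put $\psi_i=\phi_i/n$ for $i\ge1$, and $\psi_0=P$, $A_0=I$, $d_0=d$. Then $F^P(x)=\sum_{i=0}^n\psi_i(A_ix)$, and each $\psi_i$ is $1$-Lipschitz. After $n$ queries we can subtract constants so that $\psi_i(0)=0$. Let

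$$\eta=\frac{\epsilon}{4(n+1)}.$$

A *cut* for $\psi_i$ at $y$ is an affine function $\lambda$ such that

$$\|\nabla\lambda\|_\infty\le1,\qquad \lambda\le\psi_i\ \text{ on }\mathbb B,\qquad \lambda(y)\ge\psi_i(y)-\eta.$$

The tangent given by a subgradient is a cut.

**Input.** A value has price $1$, and a cut for $\psi_i$ has a given price $c_i\ge1$, with $c_0=1$. The main case is $c_i=d_i$ for $i\ge1$. Form the classes $I_k=\{i:2^{k-1}<c_i\le2^k\}$ for $k\ge0$, and discard empty ones. Let the rows of $B_k$ be an orthonormal basis for the span of the rows of all $A_i$ with $i\in I_k$. Take $B_0=I$.

**Models.** For each $i$ we store a set $\mathcal C_i$ of cuts, initially empty, and a set $\mathcal Y_i$ of evaluated points, initially $\{0\}$. They define

$$\check\psi_i(w)=\max\Big\{-1,\ \max_{\lambda\in\mathcal C_i}\lambda(w)\Big\},\qquad
\hat\psi_i(w)=\min_{\pi}\Big\{\sum_{y\in\mathcal Y_i}\pi_y\psi_i(y)+\Big\|w-\sum_{y\in\mathcal Y_i}\pi_yy\Big\|\Big\},$$

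where $\pi$ ranges over probability vectors. We have $\check\psi_i\le\psi_i$ on $\mathbb B$. Convexity and the Lipschitz bound give $\hat\psi_i\ge\psi_i$ everywhere. Hence

$$\check F:=\min_{\|x\|\le1}\sum_i\check\psi_i(A_ix)\ \le\ F^P(x_*)\ \le\ \hat F:=\min_{x}\sum_i\hat\psi_i(A_ix).\tag{2}$$

**Bodies.** The same information is held in polytopes of two kinds.

- Each class has one *primal body* $K_k$, of weight $2^k$. It consists of the points $(u,(t_i)_{i\in I_k})$ with all coordinates in $[-2,2]$ such that $t_i\ge\lambda(A_iB_k^\top u)$ for all $i\in I_k$ and $\lambda\in\mathcal C_i$.
- Each component has one *dual body* $Q_i$, of weight $1$. It consists of the points $(g,b)\in[-6\sqrt d,6\sqrt d]^{d_i+1}$ such that $b+\langle g,y\rangle\le\psi_i(y)$ for all $y\in\mathcal Y_i$.

**Coupling.** A *configuration* consists of $x\in\mathbb R^d$ and $(t_i,g_i,b_i)_{i=0}^n$ satisfying

$$\sum_{i=0}^nA_i^\top g_i=0,\qquad \sum_{i=0}^n(b_i-t_i)\ge(n+1)\eta,\tag{3}$$

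together with one ellipsoid inside each body. The ellipsoid in $K_k$ must be centered at $(B_kx,(t_i)_{i\in I_k})$, and the one in $Q_i$ at $(g_i,b_i)$.

Write the ellipsoid in body $a$ as its center plus $E_a\mathbb B$, with $E_a$ positive definite, and let $w_a$ be the weight of that body. The *score* of the configuration is $\sum_aw_a\log\det E_a$. Let $\Phi$ be the supremum of the scores.

> **Algorithm 1: TIE**
>
> While $\hat F-\check F\ge3\epsilon/4$:
>
> 1. Find a configuration with score at least $\Phi-0.005$.
> 2. Choose $i$ such that $y=A_ix$ satisfies $b_i+\langle g_i,y\rangle\ge t_i+\eta$.
> 3. Query $\psi_i(y)$.
> 4. If $\psi_i(y)\le b_i+\langle g_i,y\rangle$, add $y$ to $\mathcal Y_i$. Otherwise obtain a cut for $\psi_i$ at $y$ and add it to $\mathcal C_i$.
>
> Return a point attaining $\hat F$.

**Main Body.** The index in step 2 exists because, by (3), the numbers $b_i+\langle g_i,A_ix\rangle-t_i$ sum to at least $(n+1)\eta$. Condition (3) asks for a primal point and a dual point that violate weak duality, so at least one of them must be infeasible for the true problem. A single value identifies such a point, and a cut is bought only if it is the primal one.

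## 4 Convergence Analysis

### 4.1 General Convex Case

**Theorem 1.** Suppose Assumption 1 holds. Number the losses so that $c_1\ge\dots\ge c_n$, and define the rank increments $r_i$ in this order. Algorithm 1 returns an $\epsilon$-accurate point at total price

$$O\Big(\sum_{i=1}^n\big(d_i+c_i(1+r_i)\big)\log\frac{nd}{\epsilon}\Big).$$

### 4.2 Proof for General Convex Case

The first lemma strengthens the concavity of $\log\det$ when the center moves.

**Lemma 1.** Let $\mathcal E_0$ and $\mathcal E_1$ be ellipsoids such that the center of $\mathcal E_0$ is not in the interior of $\mathcal E_1$. Their convex hull contains an ellipsoid $\mathcal E$, centered at the midpoint of their centers, with

$$\log\operatorname{vol}\mathcal E\ge\tfrac12(\log\operatorname{vol}\mathcal E_0+\log\operatorname{vol}\mathcal E_1)+0.015.$$

*Proof.* By affine invariance take $\mathcal E_0=\mathbb B$ and $\mathcal E_1=u+E\mathbb B$, with $E\succ0$ and $\|E^{-1}u\|\ge1$. For a direction $v$ put

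$$p=\tfrac12(\|Ev\|+\|v\|),\qquad q=\tfrac12(\|Ev\|-\|v\|),\qquad z=\tfrac12\langle u,v\rangle.$$

The support function of the hull, translated by $-u/2$, is

$$h(v)=\max\{\|v\|-z,\ \|Ev\|+z\}=p+|z+q|.$$

Since $z^2\le2(z+q)^2+2q^2$, we get $h(v)^2\ge p^2+z^2/4-q^2/2$. Moreover $p\ge\|(E+I)v\|/2$ and $|q|\le\|(E-I)v\|/2$. Thus $h(v)^2\ge v^\top Hv$ for

$$H=E+\tfrac18(E-I)^2+\tfrac1{16}uu^\top,$$

so the hull contains $\mathcal E=u/2+H^{1/2}\mathbb B$.

Let $\sigma$ be the least eigenvalue of $E$. Then $u^\top E^{-1}u\ge\sigma\|E^{-1}u\|^2\ge\sigma$, and therefore

$$\frac{\det H}{\det E}\ge1+\max\Big\{\frac{(1-\sigma)^2}{8\sigma},\ \frac{\sigma}{16}\Big\}\ge\frac{33}{32}.$$

The last step uses the first term if $\sigma\le1/2$ and the second otherwise. The gain in log-volume is at least $\frac12\log\frac{33}{32}>0.015$. ∎

The second lemma analyzes one iteration.

**Lemma 2.** An iteration that updates body $a$ decreases $\Phi$ by at least $w_a/40$.

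*Proof.* If $y$ is added to $\mathcal Y_i$, then $(g_i,b_i)$ is not interior to the new $Q_i$. Otherwise $\psi_i(y)>t_i+\eta$, so the cut satisfies $\lambda(y)>t_i$. Since $A_iB_k^\top B_k=A_i$ for $i\in I_k$, the current center lies outside the new $K_k$.

Take any configuration for the new bodies, with score $\Phi'$. It is also a configuration for the old bodies. Average its variables with those of the current configuration, which preserves (3). In body $a$, use the ellipsoid from Lemma 1. In every other body, average the two shape matrices and use the concavity of $\log\det$. The result is a configuration for the old bodies, so

$$\Phi\ge\tfrac12(\Phi-0.005+\Phi')+0.015\,w_a.$$

As $w_a\ge1$, this gives $\Phi'\le\Phi-w_a/40$. ∎

**Lemma 3.** Let $\Delta=\sum_aw_a\dim(a)$, where $\dim(a)$ is the ambient dimension of body $a$. If $\hat F-\check F\ge3\epsilon/4$, then a configuration exists and

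$$\Delta\log\frac{\eta}{3\sqrt d}\le\Phi\le\Delta\log(6\sqrt d).$$

*Proof.* The upper bound follows from Hadamard's inequality, since each body lies in a cube of half-width $6\sqrt d$.

For the lower bound, let $x$ attain $\check F$ and put $t_i=\check\psi_i(A_ix)+\eta\in[-1,1+\eta]$. Write each norm in the definition of $\hat F$ as a maximum over $\|g_i\|\le1$, and apply the minimax theorem:

$$\hat F=\max\Big\{\sum_i\min_{y\in\mathcal Y_i}\big(\psi_i(y)-\langle g_i,y\rangle\big):\ \|g_i\|\le1,\ \sum_iA_i^\top g_i=0\Big\}.$$

Take a maximizer, and let $b_i$ be the $i$-th minimum decreased by $\eta$. Then

$$\sum_i(b_i-t_i)=\hat F-\check F-2(n+1)\eta\ge(n+1)\eta,$$

so (3) holds.

The cube constraint in $K_0$ ensures that every stored point has norm at most $2\sqrt d$. Hence $b_i\in[-4\sqrt d-\eta,0]$. Each stored inequality has slack at least $\eta$ at these centers, and its normal has length at most $3\sqrt d$. So every body contains the ball of radius $\eta/(3\sqrt d)$ about its center. ∎

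*Proof of Theorem 1.* By (2), the output is $\epsilon$-accurate. By Lemmas 2 and 3, the weights of all updates except the last sum to at most $40\Delta\log(18d/\eta)$. The last update has weight at most $\Delta$, and the price of an iteration is at most twice the weight of its update.

It remains to bound $\Delta$. For $k\ge1$ we have $\operatorname{rank}B_k\le\sum_{i:\,c_i>2^{k-1}}r_i$. Summing a geometric series gives

$$\sum_{k\ge1}2^k\operatorname{rank}B_k\le4\sum_{i=1}^nc_ir_i.$$

The matrix $B_0$ contributes $d$, the variables $t_i$ contribute at most $2\sum_{i=0}^nc_i$, and the dual bodies contribute $\sum_{i=0}^n(d_i+1)$. Since $n,d\le\mathrm{nnz}$, the theorem follows. ∎

### 4.3 Solving from Function Values

**Lemma 4.** If $\|y\|\le2\sqrt d$, a cut for $\psi_i$ at $y$ can be found with at most $6d_i$ values in expectation.

*Proof.* Put $m=d_i$, $r=\eta/(4m)$, $\omega=\eta/(8\sqrt d)$ and $h=r\omega/(2m)$. Draw $y'$ uniformly from $y+[-r,r]^m$. With $2m+1$ values, compute the vectors $g^+$ and $g^-$ of forward and backward difference quotients at $y'$ with step $h$. Every subgradient at $y'$ lies between $g^-$ and $g^+$ coordinatewise.

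Fix all coordinates but the $j$-th, and let $q(s)\in[-1,1]$ be the forward quotient at offset $s$. Then

$$\mathbb E(g_j^+-g_j^-)=\frac1{2r}\int_{-r}^r\big(q(s)-q(s-h)\big)\,ds\le\frac hr.$$

By Markov's inequality, $\|g^+-g^-\|_1\le\omega$ with probability at least $1/2$. Repeat until this holds, and return

$$\lambda(w)=\psi_i(y')+\langle g^+,w-y'\rangle-\eta/2.$$

For $w\in\mathbb B$ we have $\|w-y'\|_\infty\le4\sqrt d$. Replacing $g^+$ by a subgradient therefore changes $\lambda(w)$ by at most $\eta/2$, which gives $\lambda(w)\le\psi_i(w)$. Finally, $\lambda(y)\ge\psi_i(y)-2mr-\eta/2=\psi_i(y)-\eta$. ∎

Taking $c_i=d_i$ in Theorem 1 gives our main upper bound.

**Corollary 1.** Under Assumption 1, an $\epsilon$-accurate point can be found with $O(\mathcal M\log(nd/\epsilon))$ function values in expectation. If partial derivatives are also available, the same number of scalar queries suffices deterministically.

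Taking instead $c_i=\max\{1,\mathrm{nnz}/(n+d)\}$ for all $i\ge1$ separates the two kinds of query.

**Corollary 2.** An $\epsilon$-accurate point can be found with $O((n+d)\log(nd/\epsilon))$ component subgradients and $O(\mathrm{nnz}\log(nd/\epsilon))$ values.

### 4.4 Strongly Convex Case

Suppose the losses are smooth and $P$ is finite and $\mu$-strongly convex. All queries lie in a ball of radius $3\sqrt d\,D$. Let $G$ bound the Lipschitz constants there, and replace each function by a convex $G$-Lipschitz extension from that ball. The extended objective still has $x_*$ as a minimizer. Once $\epsilon GD<\mu D^2/2$, its $\epsilon$-accurate points lie within distance $D$ of $x_*$, where it agrees with $F^P$. So Corollary 1 applies, and the conditioning enters only through the logarithm.

Conversely, $\mathrm{nnz}$ queries are needed even for linear losses. Take $f_i(x)=\langle a_i,A_ix\rangle$ with independent standard Gaussian $a_i$, and $P(x)=\|x\|^2/2$. After fewer than $\mathrm{nnz}$ queries, $x_*$ is conditionally Gaussian with variance at least $1/n^2$ in some direction. The error then exceeds $1/(8n^2)$ with probability greater than $1/2$.

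Hence, for $n\ge d$ and equal $d_i$, the high-accuracy complexity is $\tilde\Theta(\mathrm{nnz})$ at every condition number.

## 5 Optimality Analysis

### 5.1 Lower Bound for Every Pattern

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Fix any sparsity pattern and any $\epsilon\le(2nd)^{-C}$. Suppose a randomized algorithm makes at most $Q$ scalar queries and returns an $\epsilon$-accurate point with probability at least $2/3$ on every instance with this pattern that satisfies Assumption 1. Then

$$Q\ \ge\ c\,\mathcal M\,\frac{\log(1/\epsilon)}{\log(nd\log(1/\epsilon))}.$$

This holds even when $P=0$.

The instance has nested levels. The minimizer of a level depends on $\Omega(\mathcal M)$ random numbers, and each query measures only one linear combination of them. The next level is visible only near that minimizer.

### 5.2 The Hard Instance

**Splitting the coordinates.** Let $R_i=S_i\setminus(S_1\cup\dots\cup S_{i-1})$, so that $|R_i|=r_i$. For $Y\subseteq[d]$ put

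$$Y_i=S_i\cap Y,\quad Z_i=R_i\setminus Y,\quad J_i=\{0\}\cup Z_i,\quad m_i=|Y_i|,\quad k_i=|J_i|.$$

For a uniformly random $Y$,

$$\mathbb E\,m_ik_i=\frac{d_i}2+\frac{r_i(d_i-1)}4\ge\frac{d_i(1+r_i)}4.$$

Fix $Y$ with $\sum_im_ik_i\ge\mathcal M/4$. Set $f_i=0$ if $m_i=0$, and ignore those indices from now on. For the others, $k_i\le d$. The sets $Z_i$ are disjoint from each other and from $Y$.

**Parameters.** Put

$$\rho=\big(540\,nd^3(Q+1)^2\big)^{-2},\qquad \delta=\frac{\rho^2}{100d^2},\qquad \theta=\frac{\delta}{100d^2}.$$

Let $H(s)=s^2/2$ for $|s|\le2$, and $H(s)=2|s|-2$ otherwise.

**One level.** Draw independent uniform vectors $a_{ij}\in[-1,1]^{Y_i}$ for $j\in J_i$. With the convention $x_0=0$, define

$$o_i(x)=\max_{j\in J_i}\big(\langle a_{ij},x_{Y_i}\rangle+x_j\big)-\frac1{k_i}\sum_{j\in J_i}x_j+\sum_{l\in Y_i}H(x_l).$$

Round $a_{ij}$ toward zero on the grid $\theta\mathbb Z^{Y_i}$ to get $\tilde a_{ij}$, and let $\bar a_i$ be the average of the $\tilde a_{ij}$ over $j$. The *center* $z$ of the level is given by

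$$z_l=-\frac{\sum_{i:\,l\in Y_i}\bar a_{i,l}}{|\{i:l\in Y_i\}|}\quad(l\in Y),\qquad z_j=\langle\tilde a_{i0}-\tilde a_{ij},z_{Y_i}\rangle\quad(j\in Z_i),\tag{4}$$

with all other coordinates zero. Thus $|z_l|\le1$ on $Y$ and $\|z\|_\infty\le2d$. Define the affine functions

$$\alpha_i(x)=\langle\bar a_i,x_{Y_i}\rangle+\sum_{l\in Y_i}\big(z_lx_l-z_l^2/2\big).$$

By (4), the sum $\sum_i\alpha_i$ is constant.

**Nesting.** Draw $T$ independent levels, marked by superscripts. Put $f_i^{T+1}=0$ and, for $\ell=T,\dots,1$,

$$e_i^\ell(x)=\alpha_i^\ell(x)+\delta+\theta^2f_i^{\ell+1}\Big(\frac{x-z^\ell}{\theta}\Big),\qquad f_i^\ell=\max\{o_i^\ell,e_i^\ell\}.$$

The instance is $f_i=f_i^1$. For a point $x$, write $x^1=x$ and $x^{\ell+1}=(x^\ell-z^\ell)/\theta$ for its coordinates at each level.

In the $\ell_\infty$ norm, $o_i$ is $5d$-Lipschitz and $\alpha_i$ is $2d$-Lipschitz. Also $o_i(0)=0$ and $\alpha_i(0)\le0$. By induction, $f_i^\ell$ is convex, depends only on the coordinates in $Y_i\cup Z_i$, is $5d$-Lipschitz in $\ell_\infty$, and satisfies $0\le f_i^\ell(0)\le1$.

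**The oracle.** Unrolling the recursion writes $f_i$ as a maximum of differentiable convex *pieces*. There is one piece $(\ell,i,j)$ for each level $\ell$ and each $j\in J_i$, followed by one final affine piece. Order the pieces by level and then by $j$. The first piece attaining the maximum is called *active*, and the oracle uses its gradient.

### 5.3 Proof of the Lower Bound

**Lemma 5.** Fix a level, and let $s=\max_{l\in Y_i\cup Z_i}|x_l-z_l|$.

1. If $s>\rho$, then $o_i(x)>e_i(x)+\delta$.
2. If $s\le4d\theta$, then $o_i(x)<e_i(x)$.

*Proof.* Let $\tilde o_i$ be $o_i$ with the rounded vectors, so that $|o_i-\tilde o_i|\le\theta d(1+s)$. Put $u_j=\langle\tilde a_{ij},x_{Y_i}\rangle+x_j$. Then

$$\tilde o_i-\alpha_i=\Big(\max_ju_j-\frac1{k_i}\sum_ju_j\Big)+\sum_{l\in Y_i}\big(H(x_l)-z_lx_l+z_l^2/2\big).$$

Every term is nonnegative and vanishes at $x=z$. Hence $\tilde o_i-\alpha_i\le7ds$.

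Let $s'=\max_{l\in Y_i}|x_l-z_l|$. The second sum is at least $\frac12\min\{s'^2,s'\}$. If $s'<s/(4d)$, then some $j\in Z_i$ has $|u_j-u_0|\ge s-2ds'\ge s/2$, so the first term is at least $s/(2d)$. In either case,

$$\tilde o_i-\alpha_i\ge\frac{\min\{s^2,s\}}{32d^2}.$$

The bounds on the next level give

$$\delta-5d\theta s\le e_i-\alpha_i\le\delta+\theta^2+5d\theta s.$$

If $s>\rho$, these estimates yield

$$o_i-e_i\ge\frac s\rho\Big(\frac{\rho^2}{32d^2}-\delta-\theta^2-7d\theta\Big)>\delta.$$

If $s\le4d\theta$, then $o_i-\alpha_i\le30d^2\theta=0.3\,\delta$, while $e_i-\alpha_i\ge\delta-20d^2\theta^2>0.3\,\delta$. ∎

**Lemma 6.** The sum $\sum_if_i$ has a minimizer in $[-4d,4d]^d$. If its suboptimality at $x$ is at most $\theta^{2T}$, then $|x^\ell_l-z^\ell_l|\le\rho$ for every $\ell\le T$ and every $l\in Y$.

*Proof.* Let $w\in[-4d,4d]^d$ minimize $\sum_if_i^{\ell+1}$, taking $w=0$ when $\ell=T$. Since $\sum_i\alpha_i^\ell$ is constant, the point $z^\ell+\theta w$ minimizes $\sum_ie_i^\ell$. It lies in the same cube. By Lemma 5(2), $f_i^\ell=e_i^\ell$ there for all $i$, so it also minimizes $\sum_if_i^\ell$.

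The suboptimality $\Gamma^\ell$ of $\sum_if_i^\ell$ therefore satisfies

$$\Gamma^\ell(x^\ell)=\sum_i(f_i^\ell-e_i^\ell)(x^\ell)+\theta^2\,\Gamma^{\ell+1}(x^{\ell+1}),$$

with all terms nonnegative. If $\Gamma^1(x)\le\theta^{2T}$, then $\Gamma^\ell(x^\ell)\le\theta^2<\delta$ for all $\ell\le T$. Lemma 5(1) completes the proof. ∎

Call a run *successful* if its output meets the hypothesis of Lemma 6. Different components may reach deep levels at different times, and these levels leak information about one another. The next lemma controls this leakage for one piece at a time.

**Lemma 7.** Fix a piece $p=(\ell,i,j)$. The probability that the run is successful and that $p$ is active in at most $m_i/4$ queries is at most $1/6$.

*Proof.* Put $m=m_i$ and $a=a_{ij}^\ell$. Fix the algorithm's random seed and all the other random vectors. Count the output as query number $Q+1$.

Say that a query at $x$ *hits* the coordinate $l\in Y_i$ if $|x^\ell_l-z^\ell_l|\le\rho$. The map $x\mapsto x^\ell$ does not depend on $a$. By (4), $z^\ell_l$ is a known affine function of $\tilde a_l$ whose slope has magnitude at least $1/(nd)$. A hit therefore confines $\tilde a_l$ to a known list of at most $3nd\rho/\theta$ grid points. In a successful run every $l\in Y_i$ is hit.

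On the event in the lemma, record the following *advice*:

- the times at which $p$ is active;
- for each $l\in Y_i$, the time of its first hit and the position of $\tilde a_l$ in the resulting list.

The number of possible advice strings is at most

$$(Q+1)^m\big((Q+1)\cdot3nd\rho/\theta\big)^m.\tag{5}$$

We claim that a decoder holding the correct advice can reproduce the run with at most $m/4$ linear measurements of $a$. At each query it first recovers $\tilde a_l$ for the newly hit coordinates. If $p$ is active, the answer is a known affine function of $a$, and one measurement supplies it.

Suppose instead that $p$ is not active and that the query is to $f_{i'}$. The pieces of level at most $\ell$, other than $p$, do not depend on $a$. By (4), the deeper pieces of $f_{i'}$ depend on $a$ only through $\tilde a_l$ for $l\in Y_i\cap Y_{i'}$. If all these coordinates have been hit, the decoder knows the deeper pieces. If one of them has not been hit, Lemma 5(1) shows that no deeper piece is active. In both cases the decoder can find the active piece and answer the query. This proves the claim.

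At the end the decoder knows $\tilde a$, which is within distance $\theta\sqrt m$ of $a$.

Now fix an advice string. It defines a procedure that makes at most $m/4$ adaptive linear measurements and outputs a guess. If $a$ were standard Gaussian, its conditional law would be standard Gaussian on an affine subspace of dimension at least $3m/4$. The guess would then be within distance $\theta\sqrt m\le1$ with probability at most $(\theta\sqrt m)^{3m/4}$. The uniform density on $[-1,1]^m$ is at most $3^m$ times the Gaussian density.

A union bound over (5), with $\theta^{1/4}=\sqrt\rho/(10d)$, bounds the probability in the lemma by

$$\big(9nd^{3/2}(Q+1)^2\rho\,\theta^{-1/4}\big)^m=\big(90\,nd^{5/2}(Q+1)^2\sqrt\rho\big)^m\le\frac16.\qquad∎$$

*Proof of Theorem 2.* We may assume $Q\le\mathcal M\log(1/\epsilon)$. Then $\log(1/\theta)=O(\log(nd\log(1/\epsilon)))$.

The instance satisfies Assumption 1 with $G=5d$ and $D=4d^{3/2}$, and other values of $G$ and $D$ follow by scaling. Choose

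$$T=\left\lfloor\frac{\log\big(1/(20nd^{5/2}\epsilon)\big)}{2\log(1/\theta)}\right\rfloor.$$

Every $\epsilon$-accurate output then makes the run successful. If $C$ is large enough, we have $T\ge1$ and

$$T=\Omega\Big(\frac{\log(1/\epsilon)}{\log(nd\log(1/\epsilon))}\Big).$$

By Lemma 7, each piece $(\ell,i,j)$ is active in more than $m_i/4$ queries with probability at least $2/3-1/6=1/2$. Exactly one piece is active in each query. Taking expectations gives

$$Q\ge T\sum_i\frac{k_im_i}8\ge\frac{T\mathcal M}{32}.\qquad∎$$

## 6 Efficient Implementation

### 6.1 Computing the Centers

An ellipsoid $u+E\mathbb B$ lies in the halfspace $\langle v,\cdot\rangle\le\beta$ exactly when $\langle v,u\rangle+\|Ev\|\le\beta$. Step 1 is therefore a determinant maximization under second-order cone constraints, and it is needed only to constant additive accuracy. Halving the margins in the proof of Lemma 3 gives a strictly feasible point.

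The quantities $\check F$ and $\hat F$ are values of second-order cone programs. The room between $3\epsilon/4$ and $\epsilon$ allows them to be computed approximately. Interior-point methods [13] thus implement TIE in $\mathrm{poly}(n,d,\log(1/\epsilon))$ arithmetic operations.

### 6.2 Finite Precision and Communication

Exact answers are not needed. The proof of Theorem 1 is unchanged if each queried value is rounded upward by at most $\eta/2$ and each cut is accurate to $\eta/2$. A value then takes $O(\log(nd/\epsilon))$ bits. A cut, obtained by rounding a tangent and lowering it slightly, takes $O(d_i\log(nd/\epsilon))$ bits.

Suppose $n$ machines each hold one loss and broadcast their messages, with the $A_i$ and $P$ known to all. Every machine can run Algorithm 1 locally, so only the answers need to be sent. This solves (1) with $O(\mathcal M\log^2(nd/\epsilon))$ bits, compared with the bound $\tilde O(\sum_id_i^2)$ of [8].

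### 6.3 Overall Computational Complexity

For dense data with $n\ge d$, the overhead can be made independent of $n$. Split the losses into $d$ groups of size at most $2n/d$, and treat $d/n$ times each group sum as one $2G$-Lipschitz loss. Corollary 1 uses $O(d^2\log(d/\epsilon))$ group values. In expectation the total is

$$O(nd\log(d/\epsilon))\ \text{ queries and }\ O(nd\log(d/\epsilon))+\mathrm{poly}(d,\log(1/\epsilon))\ \text{ further operations}.$$

The working memory is $\mathrm{poly}(d,\log(1/\epsilon))$ words.

## 7 Conclusion

For every sparsity pattern, the scalar query complexity of high-accuracy convex finite-sum minimization is $\mathcal M\log(1/\epsilon)$, up to a factor $\log(nd\log(1/\epsilon))$. For dense data with $n\ge d$, the term $d\sqrt{n\kappa}$ in the accelerated doubly stochastic bound can be removed entirely.

Three questions remain. We have not closed the logarithmic gap. Our method uses function values, and we do not know whether partial derivatives alone suffice. Finally, it would be useful to attain this query bound with the small memory and cheap iterations of ADSG.
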